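# IMPLICIT REGULARIZATION IS PROGRAMMABLE: SCHEDULED MOMENTUM ON ODD-DEPTH DIAGONAL NETWORKS SIMULATES EVERY LINEAR-MEMORY ALGORITHM ON GENERIC DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Depth and momentum are known to affect when and how early-stopped training finds a sparse solution. We ask what they can achieve at best. We study heavy-ball momentum gradient descent (MGD), in exact arithmetic, on the standard diagonal network of odd depth $N\ge3$ with normalized features. We prove that, on generic data, a data-independent hyperparameter schedule can make MGD simulate any algorithm that uses $O(p)$ words of memory, where $p$ is the number of features. The momentum stays in $[0,1)$, and the learning rate is one arbitrarily small positive scalar shared by all weights. For each fixed failure probability, the overhead is polynomial in $p$, the inverse learning rate, the inverse precision and the inverse margin of genericity. With longer schedules, early-stopped MGD attains the minimax prediction rate for bounded sparse signals in Gaussian noise on every design whose feature correlations avoid $0$ and $\pm1$. For Gaussian designs and suitable priors, polynomially long schedules succeed with a number of samples proportional to the sparsity, where gradient flow fails at every depth, initialization scale and stopping time. The schedules are highly engineered, and even depth remains open.

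## 1 INTRODUCTION

Diagonal linear networks are a standard model for the implicit regularization of gradient methods. From a small initialization, gradient flow favors solutions of small $\ell_1$ norm (Woodworth et al., 2020). With early stopping, gradient descent attains minimax sparse recovery under restricted isometry or incoherence conditions (Vaškevičius et al., 2019; Li et al., 2021; Zhao et al., 2022). Declèves et al. (2026) give early stopping guarantees for pretrained initializations. At depth two, finite step sizes change the bias through quantities that depend on the whole trajectory (Even et al., 2023; Sanyal et al., 2026), and so does momentum (Papazov et al., 2024; Lyu et al., 2025).

Our starting point is Anonymous (2027), which asks how depth and momentum act together when $N>2$. That paper analyzes a one-step surrogate of MGD with constant momentum on incoherent designs, and concludes that momentum makes the early stopping window earlier and shorter. Like the results above, it describes one family of hyperparameters. It leaves open the limits of the method itself:

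> **Over all choices of momentum, learning rate and stopping time, which estimators can MGD on a deep diagonal network compute, and how fast?**

We keep the network, loss and form of initialization of that paper. We analyze the exact heavy-ball recursion and let its two scalar hyperparameters vary with time. Our contributions, for odd $N\ge3$ and normalized features, are as follows:

- On generic data, MGD simulates every algorithm with $O(p)$ words of memory. The overhead is polynomial for fixed failure probability and polynomial margins (Theorem 1).
- Without a bound on time, MGD approximates in probability every estimator based on $(X^\top X,X^\top y)$ that respects reorderings and sign changes of the features. This gives the minimax prediction rate without incoherence or restricted eigenvalue conditions (Corollaries 1 and 2).
- For proportional Gaussian designs and bounded symmetric priors, polynomially long schedules match Bayes approximate message passing (AMP). For some priors they succeed where gradient flow cannot (Corollaries 3 and 4).

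The closest published universality theorem that we know is due to Abbe & Sandon (2020). They build the target algorithm into the architecture and initial weights. Here the architecture is fixed, and the whole program is two scalar sequences. Gronich & Vardi (2026) show that Adam's margin bias depends on its learning rate schedule.

Our proof borrows several ideas:

- steering many systems with one input, as in ensemble control (Li & Khaneja, 2009);
- approximation by flows and folds (Li, Lin & Shen, 2023; Cai, 2023);
- obtaining polynomial maps by rescaling, as in Turaev (2003);
- sharing a memory among agents with identifiers (Guerraoui & Ruppert, 2009).

The main difficulty is that nonnegative hyperparameters only ever add descent directions, and they act on all weights at once.

## 2 PRELIMINARIES

**High-dimensional Regression.** We observe $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, with every column of $X$ normalized to length $\sqrt n$. In the sparse model $y=X\theta^*+\xi$, the vector $\theta^*$ has $\pi$ nonzero entries. Put $A=X^\top X/n$ and $c=X^\top y/n$. Let $\ell$ maximize $|c_j|$.

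**Definition 1.** The data are *$B$-regular* if $p\le B$ and:

1. $1/B\le|c_j|\le B$ and $|A_{ij}|\ge1/B$ for all $i,j$;
2. $|c_\ell|-|c_j|\ge1/B$ for all $j\ne\ell$;
3. the numbers $c_j/A_{j\ell}$ are pairwise at least $1/B$ apart.

The data are *generic* if they are $B$-regular for some $B$.

Apart from the size bounds, these conditions only exclude near ties and near zeros. They do not bound the coherence away from one by a constant.

**Diagonal Linear Network.** The predictor is $\theta=u^N-v^N$, with entrywise powers. The loss is $L(u,v)=\frac1{2n}\|X\theta-y\|^2$.

**Momentum Gradient Descent.** With $w=(u,v)$, $w_0=\alpha\mathbf 1$ and $h_0=0$,

$$h_{k+1}=\mu_kh_k-\eta_k\nabla L(w_k),\qquad w_{k+1}=w_k+h_{k+1}.\tag{MGD}$$

A *schedule* is a sequence $(\mu_k,\eta_k)_{k<K}$, and its result is $\theta_K$. It is *$\bar\eta$-admissible* if $\mu_k\in[0,1)$ and $\eta_k\in(0,\bar\eta]$ for all $k$.

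**Definition 2.** A *machine of size $B$* has a control state and $p$ registers, each taking at most $B$ values and starting from a fixed value. In each step, the control state selects one register and one entry of $(A,c)$, which is supplied as a multiple of $1/B$. The new state and the new content of that register are arbitrary functions of the old state, the old content and the entry. After the last step, a fixed map decodes register $j$ into the $j$-th output coordinate, in $[-B,B]$.

A vector $\theta$ is *an output of the machine $\mathcal A$ on the data* if
$$\|\Pi\theta-\mathcal A(\hat A,\hat c)\|_\infty\le1/B$$
for some signed permutation matrix $\Pi$ and some $(\hat A,\hat c)$ entrywise within $1/B$ of $(\Pi A\Pi^\top,\Pi c)$.

An algorithm with read-only input and $O(p)$ working words of $O(\log p)$ bits is such a machine, with $B=p^{O(1)}$. The matrix $\Pi$ appears because MGD cannot see the order or signs of the features.

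**Notation.** Put $m=N-2$ and $d=N-1$. For odd $N$, $m$ is odd and $d$ is even, and $\beta^{1/m}$ is the real root. Unless stated otherwise, $C$ and $O(\cdot)$ depend only on $N$, and $\mathrm{poly}(R)$ denotes a quantity at most $R^C$.

## 3 MAIN RESULTS

### 3.1 Universality of MGD

**Theorem 1.** *Let $N\ge3$ be odd. There is $C=C(N)$ with the following property. Let $\bar\eta\in(0,1]$, $\delta\in(0,1)$ and $B\ge\max(C,1/\delta)$. Let $\mathcal A$ be a machine of size $B$ that runs for $T\ge1$ steps. Then there is a finite list of pairs, each consisting of an initialization scale $\alpha\ge B^{-C/\delta}$ and an $\bar\eta$-admissible schedule of length*
$$K\le T\,B^{C/\delta}/\bar\eta,$$
*such that on every $B$-regular dataset, $\theta_K$ is an output of $\mathcal A$ for at least a fraction $1-\delta$ of the pairs.*

The list does not depend on the data. By averaging, for any data distribution one fixed pair succeeds with probability at least $\mathbb P(B\text{-regular})-\delta$. The proof occupies Appendices A–E.

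**Remark 1.** (**How depth and momentum enter.**) The schedule first makes one weight, the *leader*, much larger than the others. The leader then dominates the gradient, and each overshoot reverses its sign. The other weights therefore receive steps of either sign, although $\eta_k>0$. For $N>2$ these steps are nonlinear. Combined through momentum, they realize every cubic polynomial on a small interval, and compositions of cubics realize every lookup table. Each weight thus becomes a finite automaton. Momentum also lets the leader pass through zero by inertia. At that instant the automata see the data and each other.

**Remark 2.** (**What this rules out.**) A statistical lower bound for all polynomially long schedules, on data with polynomial margins, would also be a lower bound for polynomial-time linear-memory algorithms in the sense of Definition 2. So any description of the implicit bias of MGD as a preference for sparsity must restrict the hyperparameters further than admissibility does.

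### 3.2 Statistical Consequences

Throughout, $N\ge3$ is odd and $\bar\eta\in(0,1]$ is arbitrary. An estimator is *equivariant* if $\hat\theta(\Pi A\Pi^\top,\Pi c)=\Pi\hat\theta(A,c)$ for all signed permutations $\Pi$.

**Corollary 1.** *Suppose that the data are almost surely generic, and let $\hat\theta$ be measurable and equivariant. For every $\varepsilon>0$, some $\alpha$ and some admissible schedule satisfy $\mathbb P(\|\theta_K-\hat\theta\|_\infty>\varepsilon)\le\varepsilon$.*

**Corollary 2.** *Fix $X$ with $0<|A_{ij}|<1$ for $i\ne j$, and let $\xi\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. For all $1\le\pi\le p$, $R>0$ and $\delta\in(0,1)$, there are $\alpha$ and an admissible schedule such that, for every $\pi$-sparse $\theta^*$ with $\|\theta^*\|\le R$, with probability at least $1-\delta$,*
$$\tfrac1n\|X(\theta_K-\theta^*)\|^2\le C'\sigma^2\,\frac{\pi\log(ep/\pi)+\log(2/\delta)}n .$$
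*Here $C'$ is an absolute constant.*

These two corollaries do not bound $K$. For polynomial time, consider the following *Gaussian model*:

- $X$ has i.i.d. $\mathcal N(0,1)$ entries, its columns are then normalized, and $n/p\to\kappa\in(0,\infty)$.
- The $\theta_j^*$ are i.i.d. copies of a bounded symmetric variable $\Theta$.
- The noise is $\xi\sim\mathcal N(0,n\sigma^2I)$ with $\sigma>0$, and $X,\theta^*,\xi$ are independent.

Let $\mathrm{mmse}(\tau^2)$ be the Bayes risk for estimating $\Theta$ from $\Theta+\tau Z$, with $Z$ standard normal. Let $\tau_*^2$ be the largest solution of $\tau^2=\sigma^2+\mathrm{mmse}(\tau^2)/\kappa$.

**Corollary 3.** *In the Gaussian model, fix $\varepsilon,\delta>0$. For large $p$, some $\alpha$ and some admissible schedule with $K\le p^{O(1)}/\bar\eta$ satisfy $\frac1p\|\theta_K-\theta^*\|^2\le\mathrm{mmse}(\tau_*^2)+\varepsilon$ with probability at least $1-\delta$. The exponent may depend on $N,\varepsilon,\delta$ and the model.*

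This risk is conjectured to be optimal among polynomial-time algorithms, and convex penalties can fall strictly short of it (Celentano & Montanari, 2019).

### 3.3 Comparison with Depth One and Gradient Flow

At depth one, every schedule keeps $\theta_k$ in the row space of $X$. Without momentum, vanishing learning rates give gradient flow, which has the following limitation.

**Proposition 1.** *There is an absolute $c_0>0$ with the following property. Let $X$ be a normalized Gaussian design. Let $\theta^*$ be independent of $X$, with $\pi$ nonzero entries of magnitude at least $\theta^*_{\min}$. Suppose that $\pi\le n\le c_0\pi\log(p/n)$ and $n/\log p\to\infty$. With probability tending to one, gradient flow satisfies $\|\theta(t)-\theta^*\|^2\ge\pi(\theta^*_{\min})^2/8$ for every noise vector, depth, $\alpha>0$ and time $t$.*

**Corollary 4.** *There is an absolute $C_1$ such that, for every small enough $\gamma>0$, there are a prior with $\mathbb P(\Theta\neq0)=\gamma$ and a number $c(\gamma)>0$ with the following property. Take the Gaussian model with $\kappa=C_1\gamma$, and fix any $\sigma,\delta>0$. For large $p$, with probability at least $1-\delta$, MGD with a polynomially long schedule has $\frac1p\|\theta_K-\theta^*\|^2\le2C_1\gamma\sigma^2$. Gradient flow has $\frac1p\|\theta(t)-\theta^*\|^2\ge c(\gamma)$ at every depth, initialization scale and time.*

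The proofs for Sections 3.2 and 3.3 are in Appendices F and G.

## 4 CONCLUSIONS AND FUTURE WORK

At odd depth $N\ge3$ and on generic normalized data, depth and scheduled momentum can do much more than move an early stopping window. They make the unmodified heavy-ball method as expressive as general linear-memory computation, up to polynomial overhead at fixed failure probability. It remains to decide whether the same holds at even depth, and which natural restrictions on a schedule force a bias toward sparsity.

# Appendix

## A MACRO STEPS AND THE LEADER

Call $u_j$ and $-v_j$ the two *units* of coordinate $j$. Since $N$ is odd, $\theta_j$ is the sum of their $N$-th powers. Each such unit $w$ satisfies $-\partial L/\partial w=Ng_jw^d$, where $g=c-A\theta$. A *macro step* $(\nu,\rho)$ updates all units by
$$H\leftarrow\nu H+\rho g_jw^d,\qquad w\leftarrow w+H.$$

**Lemma 1.** *Consider $J$ macro steps with $0\le\rho\le\bar\rho$ and $0\le\nu=O(1)$. Suppose that the first has $\nu=0$ and that no three consecutive steps have $\nu>0$. MGD executes them exactly in $O(J(1+\bar\rho/\bar\eta))$ iterations with $\mu_k\in[0,1]$ and $\eta_k\in[0,\bar\eta]$.*

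*Proof.* Spend $n_i$ iterations on step $i$. The first uses $\mu=\nu n_{i-1}/n_i$ and $\eta=\rho/(Nn_i)$, and the others use $\mu=1$ and $\eta=0$. Then $H=n_ih$ follows the macro recursion. Take $n_i=1+\lceil\bar\rho/\bar\eta\rceil$ if $\nu=0$, and $n_i=\lceil\nu\rceil n_{i-1}$ otherwise. ∎

Fix a $B$-regular dataset. The *leader* is the unit of coordinate $\ell$ whose initial sign is that of $c_\ell$. All other units are *memory units*. Coordinate $i$ has $\chi_i$ memory units, where $\chi_\ell=1$ and $\chi_i=2$ otherwise. Define
$$\beta_j=\operatorname{sign}(c_\ell)A_{j\ell},\qquad \iota_j=\frac{c_j}{\beta_j},\qquad M_{ji}=\frac{\chi_iA_{ji}}{\beta_j\beta_i^{N/m}}.$$
Then $|\iota_j|\le B^2$ and $1/B\le|M_{ji}|\le2B^4$.

Represent a unit of coordinate $j$ by $x=\beta_j^{1/m}w$, rescale its $H$ likewise, and write $\lambda$ for the leader's value of $x$. For every unit, including the leader, a macro step becomes
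$$H\leftarrow\nu H+\rho\,(r_j-\lambda^N)\,x^d,\qquad x\leftarrow x+H,\qquad r_j=\iota_j-\sum_iM_{ji}\langle x^N\rangle_i.\tag1$$
Here $\langle\cdot\rangle_i$ averages over the memory units of coordinate $i$. If the memory is bounded by $R\ge B$, then $|r_j|\le\mathrm{poly}(R)$.

**Lemma 2 (descent).** *Let $q\in\{m,2d\}$, $t_1\ge2t_0>0$, and let $\zeta$ be small. Put $I=\lceil\zeta^{-1}\log(t_1/t_0)\rceil$, $t^{(i)}=t_0(t_1/t_0)^{i/I}$ and $\rho_i=(t^{(i+1)}-t^{(i)})/q$. Suppose that $x_0>0$, $x_0^{-q}\ge t_0$ and $x_{i+1}=x_i-\rho_i(1+O(\zeta))x_i^{q+1}$. Then for $i\le I$ we have $x_i>0$ and*
$$x_i^{-q}=x_0^{-q}+(t^{(i)}-t_0)(1+O(\zeta)).$$

*Proof.* The claim at step $i$ gives $x_i^{-q}\ge t^{(i)}/2$, so $\rho_ix_i^q=O(\zeta)$. Hence $x_{i+1}>0$ and $x_{i+1}^{-q}-x_i^{-q}=q\rho_i(1+O(\zeta))$. Sum these increments. ∎

The leader is *at level $U$* if $|\lambda|=U(1+O(U^{-2}))$. In the rest of this appendix, the memory is bounded by $R\ge B$, and $U\ge R^C$ for a large $C$.

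**Lemma 3 (reset).** *Suppose that $U^{3/2}\le|\lambda|\le V$. A sequence of $O(U^2\log V)$ macro steps, depending only on $U$ and $V$, brings the leader to level $U$ and keeps its sign. These steps have $\nu=0$ and $\sum\rho\le U^{-2d}$. They act on each memory unit as steps $x\leftarrow x+a_ix^d$ with $\sum|a_i|=O(U^{-m})$.*

*Proof.* Use the steps of Lemma 2 with $q=2d$, $t_0=V^{-q}$, $t_1=U^{-q}$ and $\zeta=U^{-2}$. While $|\lambda|\ge U/2$ and the memory is at most $2R$, we have $r_j/\lambda^N=O(U^{-2})$. By (1), $|\lambda|$ then follows the recursion of Lemma 2, which keeps it above $U/2$. Moreover
$$\sum|a_i|\le2\sum\rho_i|\lambda_i|^N=O\Big(\sum\rho_i\,(t^{(i)})^{-N/q}\Big)=O(t_1^{m/q})=O(U^{-m}).$$
This keeps the memory below $2R$ and closes the induction. Finally, the initial value of $|\lambda|^{-q}$ is at most $U^{-2}t_1$, so the leader ends at level $U$. ∎

**Pulses.** Suppose that $\lambda=\Lambda(1+O(U^{-2/3}))$ for a known $\Lambda$ with $|\Lambda|\ge U$, and that the leader's $\nu H$ is $O(|\Lambda|)$. Let $a$ have the sign opposite to $\Lambda$, with $U^{-1/3}\le|a|\le R$. A *pulse* $a$ is the macro step with $\rho=|a|/|\Lambda|^N$. By (1), it has two effects.

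- It adds $a(1+O(U^{-2/3}))x^d$ to $\nu H$ for each memory unit.
- It moves the leader to $a\Lambda^d(1+O(U^{-2/3}))$.

So the leader changes sign, and its new value is again known. We use at most four consecutive pulses, whose signs must alternate. After them $U^{3/2}\le|\lambda|\le U^C$, so a reset applies. Pulses have $\nu=0$ unless stated otherwise.

Write $e=U^{-1/3}$. Starting from a negative leader, the pulses $e,-e$ make $|\lambda|$ at least of order $U^3$. A reset then *raises the level* to any value in $[U,U^{3/2}]$. This acts on the memory as steps $x\leftarrow x+a_ix^d$ with $\sum|a_i|=O(e)$.

**Lemma 4 (operations).** *Suppose that the leader is negative and at level $U$. Each operation below can be applied to all memory units with error at most $\mathrm{poly}(R)\,U^{-1/3}$, using $O(U^2\log U)$ data-independent macro steps with $\rho\le R$.*

- **Kick:** $x\leftarrow x+ax^d$, *for* $|a|\le R$.
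- **Double kick:** $x\leftarrow x+tax^d+b(x+ax^d)^d$, *for* $a,b\in[-R,-1/R]$ *and* $1\le t=O(1)$.
- **Read:** $x\leftarrow x+\rho r_jx^d$, *for* $0<\rho\le R$.
- **Finish:** $x\leftarrow x$, *with the leader sent to* $O(1/U)$.

*After each of the first three, the leader is again negative and at level $U$.*

*Proof.* For a kick with $a\ge0$, use the pulses $\max(a,e),-e$. For $a<0$, use $e,\min(a,-e)$.

For a double kick, use the pulses $e,\ a/2,\ e,\ b$ with $\nu=0,\ 0,\ 1,\ 2(t-1)$. Up to the allowed error, the first three bring a memory unit to $x+ax^d$ with $H=ax^d/2$. The fourth adds $(t-1)ax^d+b(x+ax^d)^d$.

To finish, take the macro step $(0,U^{-2d})$. It sends the leader to $O(1/U)$, with $H=U(1+O(U^{-2}))$. It moves the memory by $O(R^dU^{-m})$.

To read, follow that step by $(1,\rho)$. Now $\lambda^N=O(U^{-N})$, so the memory receives $\rho r_jx^d$ up to the allowed error. Inertia carries the leader to $U(1+O(U^{-2/3}))$. Then apply the pulse $-e$.

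End the first three operations with a reset. The memory is bounded by $\mathrm{poly}(R)$ throughout, so the estimates above apply once $C$ is large. ∎

## B LOOKUP TABLES FROM CUBIC POLYNOMIALS

A *cubic program of cost $R$* is a list of at most $R$ polynomials of degree at most three, with coefficients bounded by $R$. It *computes $\Phi$ on $D$ to accuracy $\varepsilon$* if the following holds. Apply the polynomials in turn to any $z\in D$, with arbitrary errors of at most $1/R$ before and after each. Then all values stay in $[-R,R]$, and the result is within $\varepsilon$ of $\Phi(z)$.

**Lemma 5.** *Let $Q\ge2$. Let $I_1,\dots,I_M\subset[-Q,Q]$ be intervals that are pairwise $1/Q$ apart, and let $|f_i|\le Q$. A cubic program of cost $\mathrm{poly}(Q)$ computes the map $I_i\mapsto f_i$ to accuracy $1/Q$.*

*Proof.* **Step 1: a sigmoid and its inverse.** The flow of $\dot z=-z^3$ is $\varphi_t(z)=z/\sqrt{1+2tz^2}$, and it is 1-Lipschitz for $t\ge0$. For $r\in(0,1]$ put
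$$\psi(z)=\varphi_{1/(2r^2)}(z)=rz/\sqrt{r^2+z^2}.$$
Let $Y\ge1$. We compute $\psi$ on $[-Y,Y]$ and $\psi^{-1}$ on its image, to accuracy $\varepsilon$ and at cost $\mathrm{poly}(2Y/(r\varepsilon))$.

For $\psi$, iterate $z-sz^3=\varphi_s(z)+O(s^2Y^5)$ a total of $1/(2r^2s)$ times. The errors add up to $O(r^{-2}(sY^5+1/(sR)))$, which is small for small $s$ and large $R$.

For $\psi^{-1}$, iterate $z+sz^3$ equally often. While $|z_i|\le3Y$, we have $\varphi_s(z_{i+1})=z_i+O(s^2Y^5+1/R)$. So $\varphi_{is}(z_i)-z_0$ obeys the same total bound. Also $z_0=\varphi_{is}(\bar z_i)$ for some $|\bar z_i|\le Y$, and $\varphi_{is}'\ge(r/4Y)^3$ on $[-3Y,3Y]$. Hence $z_i$ stays close to $\bar z_i$, which closes the induction.

**Step 2: piecewise linear steps.** Since $(r^2-\psi^2)/(r\psi')=\sqrt{r^2+z^2}$,
$$\psi^{-1}\Big(\psi(z)+sa\,\frac{r^2-\psi(z)^2}{r}\Big)=z+sa\sqrt{r^2+z^2}+O\big(s^2\,\mathrm{poly}(Q/r)\big)$$
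for $|a|,|z|\le\mathrm{poly}(Q)$ and small $s$. The middle map is quadratic, so Step 1 computes this composition to accuracy $s^2$ at cost $\mathrm{poly}(Q/(rs))$.

Let $v$ be continuous and piecewise linear on $[-\mathrm{poly}(Q),\mathrm{poly}(Q)]$, with $\mathrm{poly}(Q)$ pieces, slopes and values. Write $v(z)=\sum a_i|z-z_i|$, using two extra knots outside the interval for the affine part. Composing translates of the map above gives
$$z+sv(z)+O\big(sr\,\mathrm{poly}(Q)+s^2\,\mathrm{poly}(Q/r)\big).$$
Choose first $r$ and then $s$ to be small inverse powers of $Q$, with $1/s$ an integer. This computes $z+sv(z)$ to accuracy $s/2$ at cost $\mathrm{poly}(Q)$.

**Step 3: order-preserving tables.** Take two ordered families of intervals in $[-\mathrm{poly}(Q),\mathrm{poly}(Q)]$, whose lengths and gaps are at least $1/\mathrm{poly}(Q)$. Move the first family to the second by interpolating endpoints linearly, obtaining intervals $I_i(t)$ for $t\in[0,1]$.

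Let $v_t$ be piecewise linear with knots at these endpoints. Its value is the endpoint's velocity plus one at left endpoints, and its velocity minus one at right endpoints. Then $z+sv_t(z)$ maps $I_i(t)$ into $I_i(t+s)$, at distance at least $s$ from both ends. Errors of $s/2$ are therefore harmless, and $1/s$ such steps map each interval into its target.

**Step 4: reordering.** Enlarge the $I_i$ by $1/(4Q)$ and number them from left to right. By Step 3, send the $i$-th interval near $-\sqrt{2(M-i)}$ for $i<M$. Send the last near $\sqrt{2k+1}$, for a chosen $k\in\{0,\dots,M-1\}$. Then apply $z\mapsto-z^2$.

The images lie within $1/4$ of distinct integers. The first $M-1$ keep their order, and the last takes any prescribed rank. Thus $M\le2Q^2+1$ such moves sort the intervals by $f_i$. Errors do not accumulate, because each move starts with Step 3. A final use of Step 3 sends the intervals to disjoint small intervals within $1/Q$ of the $f_i$. ∎

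## C LOOKUP TABLES FROM KICKS

We say that the kick $a=(\Delta-1)f^{-m}$ *scales $f$ by $\Delta$*. For $|h|\le1$ it maps
$$f(1+h)\ \mapsto\ f\Delta+f(d\Delta-m)h+O\big(|f|(1+|\Delta|)h^2\big).\tag2$$

**Lemma 6.** *Let $R\ge C$ and $\varepsilon\le R^{-C}$. Let $P$ have degree at most three and coefficients bounded by $R$. One double kick and two kicks, with parameters bounded by $\varepsilon^{-C}$, map $1+\varepsilon z$ to $1+\varepsilon(P(z)+O(R^{-2}))$ for all $|z|\le R$.*

*Proof.* We first find a double kick with a cubic critical point. Let $F(x)=x+sx^d+b(x+ax^d)^d$ and $G(z)=(1+z)^m(1+dz)$. Then $F'(x)=dx^m\phi(x^m)$, where
$$\phi(Z)=\frac1{dZ}+s+bG(aZ).$$
We have $G'(z)=(1+z)^{m-1}(2d-1+d^2z)$. At $z_*=-(2d-1)/d^2$, therefore, $G'=0$, $G<0$ and $G''>0$. For $a$ slightly above $z_*$, put
$$b=\frac1{daG'(a)},\qquad s=-\frac1d-bG(a).$$
Then $\phi(1)=\phi'(1)=0$. As $a\downarrow z_*$, the quantities $b$, $s$, $\phi''(1)$ and $F(1)$ all tend to $-\infty$. Fix $a$, depending only on $N$, so that they are negative and $t=s/a>2$. Now $F$ is a double kick with $F'(1)=F''(1)=0$, $F(1)\ne0$ and $F_3:=F'''(1)/6\ne0$.

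At the cost of an error $O(R^{-2})$, assume that the cubic coefficient of $P$ satisfies $|p_3|\ge R^{-5}$. Write $P=p_0+p_3(Y^3+p_1Y)$ with $Y=z-z_0$, where $p_0,p_1,z_0$ are bounded by $\mathrm{poly}(R)$. Put $x_0=1+\varepsilon z_0$ and $\tilde\varepsilon=\varepsilon/x_0$, so that $1+\varepsilon z=x_0(1+\tilde\varepsilon Y)$.

Increase $s$ by $F_3p_1\tilde\varepsilon^2/d$, and apply the double kick $x\mapsto x_0F(x/x_0)$. By Taylor's formula, the result is
$$f+\gamma\big(P(z)+O(\varepsilon\,\mathrm{poly}(R))\big),\qquad \gamma=x_0F_3\tilde\varepsilon^3/p_3,$$
for a known number $f$ with $|f|\asymp1$.

Next scale $f$ by $\Delta_1$, and then $f\Delta_1$ by $\Delta_2$, where
$$\Delta_1\Delta_2=1/f,\qquad(d\Delta_1-m)(d\Delta_2-m)=\varepsilon/\gamma.$$
These equations say that $\Delta_1+\Delta_2=(d^2/f+m^2-\varepsilon/\gamma)/(dm)$. As $|\varepsilon/\gamma|$ is large, they have a real solution with $|\Delta_2|\asymp|\varepsilon/\gamma|$ and $|\Delta_1|\asymp|\gamma/\varepsilon|$. In both uses of (2), $h=O(\varepsilon\,\mathrm{poly}(R))$. The result is $1+\varepsilon P(z)+O(\varepsilon^2\mathrm{poly}(R))$. ∎

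**Proposition 2 (tables).** *Let $Q\ge C$. Let $I_i\subset[1/Q,Q]$ be intervals that are pairwise $1/Q$ apart, and let $|f_i|\le Q$. There is a sequence of $\mathrm{poly}(Q)$ kicks and double kicks that maps each $I_i$ to within $1/Q$ of $f_i$. All parameters and intermediate values are bounded by $\mathrm{poly}(Q)$. The conclusion persists if each operation has an error of at most $Q^{-C}$.*

*Proof.* By Lemma 5, take a cubic program of cost $R=\mathrm{poly}(Q)$ that maps $-(d/m)x^{-m}$ to within $1/(2mdQ)$ of $-f_i/(md)$ for $x\in I_i$. Let $\varepsilon$ be a sufficiently small inverse power of $R$.

*Load.* Apply the kicks $-\rho_i$ of Lemma 2 with $q=m$, $t_0=Q^{-m}$, $t_1=t_0+1/\varepsilon$ and $\zeta=\varepsilon^2$. They send $x$ to
$$\varepsilon^{1/m}\big(1-\varepsilon x^{-m}/m+O(\varepsilon^2\mathrm{poly}(Q))\big).$$
Scale $\varepsilon^{1/m}$ by $\varepsilon^{-1/m}$. By (2), the result is $1+\varepsilon z$ with $z=-(d/m)x^{-m}+O(\varepsilon^{1/m}\mathrm{poly}(Q))$.

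*Compute.* Run the cubic program on $z$, using Lemma 6.

*Unload.* Scale $1$ by $1/\varepsilon$, and then scale $1/\varepsilon$ by $0$. By (2), this maps $1+\varepsilon z$ to $-mdz+O(\varepsilon\,\mathrm{poly}(R))$.

In the descent, errors of a sufficiently small power of $\varepsilon$ are absorbed by the factor $1+O(\zeta)$. Elsewhere the operations come in groups of at most three, each $\mathrm{poly}(1/\varepsilon)$-Lipschitz. There the errors are absorbed by the tolerance $1/R$ of the program and by the slack in its accuracy. ∎

## D CREATING THE LEADER

Initially all units have magnitude $\alpha$, and the time at which the leader emerges depends on the data. We use a schedule that works whenever this happens.

**Proposition 3.** *Let $B\ge\max(C,1/\delta)$ and $J=\lceil2/\delta\rceil$. There are $J$ values of $\alpha\in[B^{-C/\delta},1/B]$ with the following property. For $\varepsilon\le1/B$ and $U\ge(\alpha\varepsilon)^{-C}$, each value has a data-independent sequence of $\mathrm{poly}(U)$ macro steps with $\rho\le\mathrm{poly}(U)$. On every $B$-regular dataset, for all but at most one of the values, this sequence ends with the leader negative and at level $U$, and with all memory units in $[1-\varepsilon,1+\varepsilon]$.*

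*Proof.* Put $\tau=B^{-10}$, $S=B^{12}$ and $U_0=B^{C_0}$, with $C_0$ large. The values are $\alpha=U_0^{-4(3J+i)}$ for $1\le i\le J$. For large $B$ they satisfy $\log(1/\alpha)\le B^2$.

The schedule begins with $S$ rounds. Each round is a *trial step* $(0,\tau\alpha^{-m})$ followed by this *clean-up*:

1. Reset to level $U_0$ with $V=\alpha^{-2N}$. Apply the pulse $-U_0^{-1/3}$ and reset to $U_0$ again.
2. Raise the level repeatedly, up to a sufficiently large power $W$ of $1/\alpha$.
3. Kick with $a=B^{5m}\alpha^{-m}$. Then apply the descent kicks with $q=m$, $t_0=1$, $t_1=\alpha^{-2m}$ and a small constant $\zeta$.
4. Reset to level $U_0$.

These names specify fixed macro steps, which are run whether or not the leader is large yet. They all have $\nu=0$. There are $O(\log(1/\alpha))$ pulses and resets, each with total $\rho$ at most $1/U_0$. So a clean-up has total $\rho$ at most $1$.

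**Step 1: an ideal recursion.** For a unit of coordinate $j$, consider
$$z\leftarrow z(1\pm\tau|c_j|z^m),\qquad z_0=1.$$
The sign is $+$ if the unit's initial sign is that of $c_j$. Put $s=1/(|c_j|z^m)$. With the plus sign, $s$ becomes $s'=s(1+\tau/s)^{-m}$, so
$$s-m\tau\le s'\le s-m\tau\,\frac{s}{s+m\tau}.$$
Treating $s\ge\sqrt\tau$ and $\tau\le s\le\sqrt\tau$ separately, the leader reaches $s\le\tau$ within $(1+O(\sqrt\tau))/(m\tau|c_\ell|)+O(\tau^{-1/2})$ steps. One more step gives $s/\tau\le1/2$, and afterwards $s'/\tau\le(s/\tau)^2$.

Let $i_*$ be the first step at which the leader has $z>U_0^2/\alpha$. It comes at most $\log_2\log(1/\alpha)+O(1)$ steps later. Hence $i_*\le S$ and $m\tau i_*\le1/|c_\ell|+O(B^{-4})$.

Every other unit with the plus sign starts with $s\ge1/|c_\ell|+B^{-3}$. It therefore keeps $s\ge B^{-3}/2$ up to step $i_*$. With the minus sign, $s$ increases by at most $2m\tau$ per step. Thus every memory unit has $1/(4B^2)\le z^m\le2B^4$ up to step $i_*$.

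**Step 2: the choice of $\alpha$.** Call $\alpha$ *bad* if the leader's ideal sequence meets $[1/(\alpha U_0),\,U_0^2/\alpha]$. These $J$ intervals are disjoint and lie in $[Y,Y^{3/2}]$, where $Y=U_0^{12J}$. The ideal sequence is increasing and does not depend on $\alpha$. Any term $z\ge Y$ is followed by one of size at least $B^{-11}z^2>Y^{3/2}$. So at most one value is bad. Assume that $\alpha$ is not.

**Step 3: comparison with the true iterates.** While all units have $|w|\le3/U_0$, we have $g_j=c_j(1+O(B^2U_0^{-3}))$, and a clean-up moves $w$ by $O(B|w|^d)$. From one trial step to the next, $|w|/\alpha$ therefore follows the ideal recursion with $\tau$ replaced by $\tau(1+O(B/U_0))$.

Each step introduces an error $O(B/U_0)$ in $\log z$. With the minus sign, earlier errors are not amplified. With the plus sign, and while the error is at most $1/(2m)$, they are amplified by at most $\min(d,1+2m\omega)$, where $\omega=\tau|c_j|z^m$.

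Over the steps with $\omega\le1$, the product of these factors is at most $\prod(1+\omega)^{2m}\le\mathrm{poly}(B)$, since $\prod(1+\omega)$ is the current value of $z$. At most $\log_2\log(1/\alpha)+O(1)$ steps have $\omega>1$, and they contribute another factor $\mathrm{poly}(B)$. These exponents do not depend on $C_0$. For large $C_0$ the error thus stays below $1/(2m)$.

Consequently all units are smaller than $2/U_0$ after each trial step before $i_*$, which justifies the assumption made at the start of this step. After trial step $i_*$,
$$U_0^{3/2}\le\lambda\le\alpha^{-2N},\qquad 2\alpha B^{-4}\le|x|\le\alpha B^5/2\quad\text{for all memory units.}$$

**Step 4: the remaining rounds.** From now on the clean-up works as its description says. Parts 1, 2 and 4 act on the memory as steps $x\leftarrow x+a_ix^d$ with $\sum|a_i|\le1$. The errors of Lemma 4 in part 3 are smaller than any prescribed power of $\alpha$, by the choice of $W$.

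In round $i_*$, the first kick of part 3 has $|ax^m|\ge2$. As $m$ is odd, it makes every $x$ positive, with $\alpha B^{-4}\le x\le1$. The descent then gives $\frac12\alpha^{-2m}\le x^{-m}\le2\alpha^{-2m}$.

Each later trial step finds the leader negative and at level $U_0$. It sends the leader into $[U_0^{3/2},\alpha^{-2N}]$, as the next clean-up requires. Outside the descent, the memory receives steps of total size at most $\alpha^{-m}U_0^{N+1}$ per round. These change $x^{-m}$ by $O(\alpha^{-m}U_0^{N+1})$, which is much smaller than $\alpha^{-2m}$. So after the last round, $x>0$ and $\frac12\alpha^{-2m}\le x^{-m}\le2S\alpha^{-2m}$.

Finally raise the level to $U$, and put $Z=(\alpha\varepsilon)^{-3}$. The descent with $q=m$, $t_0=1$, $t_1=Z^m$ and $\zeta=\varepsilon^2$ gives $x=Z^{-1}(1+O(\varepsilon^2))$. The kick $a=Z^d$ then gives $x=1+O(\varepsilon^2)$. ∎

## E THE PROOF OF THEOREM 1

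**Rounding.** Call the at most $2p^2$ numbers $\iota_j$ and $\iota_j-M_{ji}$ *observables*. Cut the real line into cells of length $B^{-8}$, using one of $B^4$ equally spaced offsets. A given observable is within $B^{-12}/3$ of a cell boundary for at most one offset. So all observables keep this margin, except for a fraction $2p^2/B^4\le\delta/2$ of the offsets.

Our list has one pair for each offset and each $\alpha$ of Proposition 3. On any regular dataset, at least a fraction $1-\delta$ of the pairs have both the margin and a value of $\alpha$ that is not bad. Fix such a pair, and start with the sequence of Proposition 3.

**Communication rounds.** Each memory unit carries a *label* from a set of size $Q_0=\mathrm{poly}(B)$. The memory units of one coordinate always have the same label. In each round, some labels are declared *speaking*, in such a way that at most one coordinate speaks. We claim that each coordinate $j$ can update its label by any prescribed function of its label and the cell of

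- $\iota_j$, if nobody speaks;
- $\iota_j-M_{ji}$, if coordinate $i$ speaks.

Put $b=B^{-18}$. Encode silent labels by points of $[b,2b]$ and speaking labels by points of $[1,1+b]$, with spacing at least $b/Q_0$. By (1), $r_j$ equals the relevant observable up to $O(B^{-13})$, which is much less than the margin.

Apply a read with $\rho=b/(Q_0B^5)$. A unit at $x$ moves by $\rho r_jx^d$, which is much less than the spacing. Suppose that the encoding and the read are accurate to much less than $\rho b^dB^{-12}$. Then the possible positions for distinct pairs (label, cell) lie in intervals that are $1/\mathrm{poly}(B)$ apart. Proposition 2 maps these intervals to the encodings of the next labels, with that same accuracy.

This proves the claim. One value $Q=\mathrm{poly}(B)$ in Proposition 2 serves all rounds, and errors do not accumulate between them. A first table maps $[1-\varepsilon,1+\varepsilon]$, with $\varepsilon=1/B$, to the initial label. Taking $U=\mathrm{poly}(B/\alpha)$ large makes all errors of Lemma 4 as small as required.

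**Identifiers and broadcasts.** In a silent round, each coordinate stores the cell of $\iota_j$ as its identifier. The identifiers are distinct by regularity.

Next go through all $\mathrm{poly}(B)$ possible identifiers in order, letting the owner of each, if any, speak. Since $|M_{ji}|\ge1/B$, everyone detects whether somebody spoke. By counting, each coordinate learns its rank in $\{1,\dots,p\}$. A coordinate of given rank can now broadcast one bit per round, by speaking or staying silent.

In its own turn, coordinate $i$ learns
$$M_{ii}=\chi_i|\beta_i|^{-2d/m}$$
to within $O(B^{-8})$. This equals $1$ for $i=\ell$ and is at least $2$ otherwise. So the coordinate learns $\chi_i$ exactly, and $|\beta_i|$ to within $O(B^{-8})$.

**Reading the input.** Let $s_j=\operatorname{sign}\beta_j$. Let $\Pi$ multiply coordinate $j$ by $s_j$ and order the coordinates by rank. The transformed entries are
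$$s_jc_j=|\beta_j|\,\iota_j,\qquad s_js_iA_{ji}=M_{ji}\,|\beta_j|\,|\beta_i|^{N/m}/\chi_i.$$
Coordinate $j$ can compute the first by itself. For the second, coordinate $i$ broadcasts its estimates and then speaks. In both cases coordinate $j$ obtains the entry to within $O(B^{-4})$. It rounds the entry to a multiple of $1/B$ and broadcasts it. Repeated requests give the same answer, which defines $(\hat A,\hat c)$.

**Running the machine.** Each coordinate stores a copy of the control state and the register whose index is its rank. In one machine step, the selected entry and register are broadcast, and everyone applies the transition rule. This takes $O(\log B)$ rounds. A label consists of a bounded number of fields of $O(\log B)$ bits, as required.

At the end, coordinate $j$ knows its output value $o_j$. A last table sends its memory units to
$$x=\big(o_j|\beta_j|^{N/m}/\chi_j\big)^{1/N},$$
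computed with the stored estimate of $|\beta_j|$. Then apply the finish operation. The memory units of coordinate $j$ contribute $\chi_jx^N\beta_j^{-N/m}$ to $\theta_j$, and the leader is now negligible. Hence $|s_j\theta_j-o_j|\le1/(2B)$.

**Length and admissibility.** We used $\mathrm{poly}(B)+O(T\log B)$ rounds and the sequence of Proposition 3. This makes $T\,\mathrm{poly}(U)$ macro steps with $\rho\le\mathrm{poly}(U)$. Since $U\le B^{C/\delta}$, Lemma 1 gives the stated bound on $K$.

The resulting schedule has $\mu_k\in[0,1]$ and $\eta_k\in[0,\bar\eta]$. The vector $\theta_K$ is a polynomial in the schedule and $(A,c)$, and regular data form a bounded set. A sufficiently small perturbation therefore makes the schedule admissible, and changes $\theta_K$ by at most $1/(2B)$ on all regular data. ∎

## F THE PROOF OF THE COROLLARIES

**Corollary 1.** Let $\bar{\mathbb P}$ be the sum of the images of the law of $(A,c)$ under all signed permutations. By Lusin's theorem, a continuous compactly supported $f$ equals $\hat\theta$ outside a set of $\bar{\mathbb P}$-measure $\varepsilon/3$. So with probability at least $1-\varepsilon/3$, we have $f(\Pi A\Pi^\top,\Pi c)=\Pi\hat\theta(A,c)$ for all $\Pi$.

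Consider the machine that stores its whole input in its control state, clipped and rounded to a fixed fine grid, and then outputs $f$. For large $B$ it has size at most $B$ and computes $f$ to within $\varepsilon/2$. For large $B$ the data are also $B$-regular with probability at least $1-\varepsilon/3$. Apply Theorem 1 with $\delta=\varepsilon/3$. ∎

**Corollary 2.** No two columns of $X$ are collinear, so the data are almost surely generic. Let $\hat\theta$ be a least squares estimator over $\pi$-sparse vectors. It depends only on $(A,c)$. Signed permutations act freely on generic data, so ties can be broken measurably and equivariantly.

For every design, $\hat\theta$ satisfies the stated bound, with an absolute constant, with probability at least $1-\delta/2$ (Rigollet & Hütter, 2023, Chapter 2). Apply Corollary 1 under $\theta^*=0$. By the Cauchy–Schwarz inequality, every event $E$ satisfies
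$$\mathbb P_{\theta^*}(E)\le\mathbb P_0(E)^{1/2}\exp\big(\|X\theta^*\|^2/2\sigma^2\big).$$
A small enough $\varepsilon$ therefore works for all $\|\theta^*\|\le R$. ∎

**Corollary 3.** Put $\tau_0^2=\sigma^2+\mathbb E\Theta^2/\kappa$ and $\tau_{t+1}^2=\sigma^2+\mathrm{mmse}(\tau_t^2)/\kappa$, so that $\tau_t\downarrow\tau_*$. Let $f_t$ be the posterior mean of $\Theta$ given $\Theta+\tau_tZ$. It is odd and has bounded first and second derivatives. Starting from $\theta^0=0$ and $z^0=c$, AMP is the equivariant iteration
$$\theta^{t+1}=f_t(\theta^t+z^t),\qquad z^{t+1}=c-A\theta^{t+1}+\frac{z^t}n\sum_jf_t'(\theta^t_j+z^t_j).$$
For the unnormalized Gaussian design, Theorem 1 of Bayati & Montanari (2011) gives $\frac1p\|\theta^{t+1}-\theta^*\|^2\to\mathrm{mmse}(\tau_t^2)$ almost surely. Fix $t$ so that this limit is within $\varepsilon/2$ of $\mathrm{mmse}(\tau_*^2)$.

With probability tending to one, $\|A\|=O(1)$ and $\|c\|=O(\sqrt p)$. Normalizing the columns changes $A$ by $o(1)$ in operator norm and $c$ by $o(\sqrt p)$. So does rounding at a sufficiently fine polynomial precision. By induction over the fixed number of iterations, these changes, and arithmetic at that precision, move the output by $o(\sqrt p)$. The iteration needs $O(p)$ words and $O(p^2)$ steps, so it is a machine of polynomial size.

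It remains to check regularity. Each $A_{ij}$ with $i\ne j$ has density $O(\sqrt n)$, and all of them are at most $1/2$ in magnitude with high probability. Given such an $X$, the $O(p^3)$ quantities $c_j$, $c_i\pm c_j$ and $c_i/A_{ik}-c_j/A_{jk}$, for $i\neq j$, are Gaussian with standard deviation at least $\sigma/2$. A union bound shows that the data are $B$-regular with probability tending to one, when $B$ is a large power of $p$. Apply Theorem 1 with $\delta/2$. ∎

**Corollary 4.** Let $L=\lceil\log(1/\gamma)\rceil$. With probability $\gamma$, let $\Theta=\pm2^{-l}$, with a uniform sign and $l$ uniform in $\{1,\dots,L\}$. Otherwise let $\Theta=0$.

Consider hard thresholding of $\Theta+\tau Z$ at $2\sqrt L\,\tau$. Its risk is

- $O(\gamma\tau^2)$ at zero;
- at most $\Theta^2+\tau^2$ when $|\Theta|\le4\sqrt L\,\tau$;
- $O(\tau^2)$ otherwise.

The values $4^{-l}$ in the middle range sum to $O(L\tau^2)$, and each has probability $\gamma/L$. Hence $\mathrm{mmse}(\tau^2)\le C_1\gamma\tau^2/2$ for all $\tau$, with an absolute $C_1\ge2$.

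For $\kappa=C_1\gamma$ this gives $\tau_*^2\le2\sigma^2$ and $\mathrm{mmse}(\tau_*^2)\le C_1\gamma\sigma^2$, so Corollary 3 proves the upper bound. For small $\gamma$, Proposition 1 applies and gives $c(\gamma)=\gamma4^{-L}/9$. ∎

## G THE PROOF OF PROPOSITION 1

Under gradient flow, $\dot u_j=Ng_ju_j^{N-1}$ and $\dot v_j=-Ng_jv_j^{N-1}$. Hence $\theta_j(t)=\psi(X_j^\top z)$, where $\psi$ is odd and increasing and $z=\frac1n\int_0^t(y-X\theta)$. If $z=0$, then $\theta=0$ and the bound holds. Otherwise put $e=z/\|z\|$.

Let $G$ be the unnormalized design and $S$ the support of $\theta^*$. Put $D=p/n$ and $b^2=(\log D)/8$. A small $c_0$ forces $D$ to be large. With probability tending to one, the normalizing factors lie in $[1/2,2]$, $\|G\|\le3\sqrt p$ and $\|G_S\|\le3\sqrt n$.

At most $144n/b^2\le\pi/2$ indices in $S$ have $|G_j^\top e|\ge b/4$. So at least $\pi/2$ indices in $S$ have $|X_j^\top e|<b/2$.

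For a fixed unit vector $e'$, the number of $j\notin S$ with $|G_j^\top e'|\ge2b$ is binomial with mean at least $n\sqrt D$. By Chernoff's bound, it is at least $2n$ except with probability $\exp(-n\sqrt D/8)$. A union bound extends this to a $D^{-1/2}$-net of the sphere of size at most $(3\sqrt D)^n$.

Passing from the nearest net point to $e$ changes at most $9n/b^2\le n$ of these inner products by more than $b$. So at least $n$ indices outside $S$ have $|X_j^\top e|\ge b/2$.

By monotonicity, each of these $n$ coordinates of $\theta(t)$ is at least as large in magnitude as each of the $\pi/2$ support coordinates above. Either all of the former are at least $\theta^*_{\min}/2$ in magnitude, or all of the latter are smaller than that. In both cases the squared error is at least $\pi(\theta^*_{\min})^2/8$. ∎

## H LIMITATION

The proof needs odd depth, normalized features and generic data, and it assumes exact arithmetic. The exponent $C/\delta$ is large. The schedules use momentum very close to one, and they repeatedly make one weight and the training loss polynomially large. They establish what MGD can compute and are not proposed for practical use. We make no claim about constant momentum, and we do not decide whether large learning rates without momentum have the same power.
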